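# A converse to the cubical lower bound for local convex problems on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan (1989) bounded the risk of estimating a whole function from below by placing a 1-dimensional subproblem at each location and adding up the difficulties. We prove that the best bound of this kind is attained, up to a factor of order $(\log n)^{3/2}$, in every convex problem on the line that has an affine target and is *local*. Local means that members of the class can be joined wherever a fixed number of bounded affine statistics agree. No symmetry, basis or entropy condition is needed, and one estimator serves for all weighted $L_p$ losses and all local targets.

The result covers Hölder, Sobolev, shape and moment constraints and their combinations, in density estimation, Gaussian regression, and deconvolution with a rational error characteristic function. We also show by examples, one for each large $n$, that every hypercube can miss the minimax risk by a power of $n$ in a convex class without locality, and by $\exp(c\sqrt{\log n})$ in a class on the plane defined by nearest-neighbour linear constraints.

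*Key words and phrases.* Cubical lower bound, convex classes, global rates of convergence, shape constraints, deconvolution.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be a sample from a density $p_f$ on the line, where $f$ belongs to a known class $\mathcal F$. We wish to estimate a function $Tf$ under a loss induced by

$$\|h\|=\Big(\int |h(x)|^p w(x)\,dx\Big)^{1/p},\qquad 1\le p\le\infty, \tag{1.1}$$

where $w\ge0$ is any measurable weight. The minimax risk is

$$R_n=\inf_{\hat T}\sup_{f\in\mathcal F}E_f\|\hat T-Tf\|.$$

For a single linear functional on a convex class, the hardest 1-dimensional subproblem determines the risk up to a constant (Donoho and Liu (1991), Juditsky and Nemirovski (2009)). For a whole function it does not. Fan (1989) proposed to use a different 1-dimensional subproblem at each location, arranged in a hypercube. He obtained the correct rates in density estimation, regression and deconvolution. In each case, however, the bound is known to be sharp only because a matching estimator is available from a separate argument. Is the difficulty of a whole function always the sum of local 1-dimensional difficulties?

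Let $\Omega_n$ be the best cubical bound, optimized over the centre, the intervals and the direction used on each interval. We prove that

$$\Omega_n/16\ \le\ R_n\ \le\ C\,(\log n)^{3/2}\,\Omega_n \tag{1.2}$$

whenever $\mathcal F$ is convex, $p_f$ and $Tf$ are affine in $f$, and the problem is local in the sense of Definition 2. The constant depends only on the two numbers in that definition. The proof has two steps:

1. On each interval of a dyadic family, test the boundary values of $f$, treating the rest of $f$ as a nuisance parameter.
2. Show that the difference between any two candidates that pass the tests is a sum of $O(\log n)$ diagonals of cubes.

An upper bound for the risk thus follows from a deterministic inequality about bumps. As an illustration, we find the rate, up to logarithms, for the class of all decreasing densities under scale-free $L_p$ losses.

The closest earlier results rely on symmetry. Donoho, Liu and MacGibbon (1990) show that rectangles are nearly hardest in orthosymmetric, quadratically convex sets. Donoho *et al.* (1995) obtain a modulus of continuity for whole functions when the class and the loss are described by an unconditional basis. Javanmard and Zhang (2012), Juditsky and Nemirovski (2018, 2020) and Neykov (2025) prove near-optimality results for symmetric polytopes, spectratopes and type-2 bodies. Entropy characterizations (Birgé (1983), Yang and Barron (1999), Neykov (2023)) dispense with symmetry. They concern losses comparable to the testing distance, and they do not produce cubes. Our theorem uses the order structure of the line in place of these assumptions.

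Several ingredients are borrowed. The lower bound is Fan's argument, a relative of Assouad (1983). Tests between convex sets are due to Le Cam (1986) and Birgé (1984), and we combine them in the manner of Birgé (1983) and Goldenshluger *et al.* (2015). Fitting on all scales at once goes back to Nemirovski (1985). Our definition of locality adapts the notion of state in systems theory (Willems (1991)). To our knowledge, step 2 and the converse (1.2) are new.

The theorem has limits. It concerns rates, and does not settle Fan's conjecture that cubes give constants within a few percent. Some logarithmic factor is necessary, but we only know that the best exponent in (1.2) lies between $1/2$ and $3/2$. We make no claim about computing the estimator.

Section 2 proves the converse. Sections 3 and 4 apply it to density estimation, regression and deconvolution. Section 5 shows that it fails without locality and in the plane. The remaining proofs are in Section 6.

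## 2 Attainability of the cubical bound

Let $\mathcal F$ be a convex subset of a real vector space. Let $f\mapsto p_f$ and $f\mapsto Tf$ be affine maps into the Lebesgue densities and the measurable functions on $\mathbb R$, respectively. Write $P_f$ for the law with density $p_f$. From now on $C$ denotes a universal constant.

A *partition* consists of finitely many cuts $y_1<\dots<y_{M-1}$ and the intervals $I_j=(y_{j-1},y_j]$, with $y_0=-\infty$ and $y_M=\infty$. For an interval $I$, put

$$\rho_I^2(f,g)=n\int_I\frac{(p_f-p_g)^2}{p_f+p_g}. \tag{2.1}$$

This quantity is additive in $I$, jointly convex in $(f,g)$, and at most $nP_f(I)+nP_g(I)\le 2n$. Contracting $f$ and $g$ towards their midpoint by a factor $a\le1$ multiplies $\rho_I$ by $a$. If $H^2=\int(\sqrt{p_f}-\sqrt{p_g})^2$, then

$$nH^2\le\rho_{\mathbb R}^2\le 2nH^2. \tag{2.2}$$

**Definition 1.** A *local cube* is a family $\{f_\theta:\theta\in\{0,1\}^M\}\subset\mathcal F$, together with a partition, such that the restrictions of $p_{f_\theta}$ and $Tf_\theta$ to $I_j$ depend only on $\theta_j$. Let $f_{\mathbf 0}$ and $f_{\mathbf 1}$ be the vertices with all coordinates 0 and all coordinates 1. Define

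$$\Omega_n=\sup\big\{\|Tf_{\mathbf 1}-Tf_{\mathbf 0}\|:\ \text{local cubes with }\rho_{I_j}(f_{\mathbf 0},f_{\mathbf 1})\le1\text{ for all }j\big\}.$$

This is Fan's construction with disjoint bumps whose lengths and shapes may vary. The case $M=1$ is, up to constants, the modulus of Donoho and Liu.

**Definition 2.** The problem is *local*, with width $s\ge1$ and slack $\kappa\ge1$, if there are an element $f_*\in\mathcal F$ and affine maps $S_x:\mathcal F\to\mathbb R^s$, called *states*, with the two properties below. The states are defined for $x$ in a dense set $\mathcal X\subset\mathbb R$, and we write $g^*=f_*+(g-f_*)/\kappa$.

* Each set $S_x(\mathcal F)$ is bounded. No uniformity in $x$ is required.
* Take a partition with cuts in $\mathcal X$, and $f,g_1,\dots,g_M\in\mathcal F$ such that $g_j$ has the same states as $f$ at the finite endpoints of $I_j$. Then some $g\in\mathcal F$ satisfies, for every $j$,
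$$p_g=p_{g_j^*}\ \text{ and }\ Tg=Tg_j^*\ \text{ a.e. on }I_j,\qquad S_xg=S_xg_j^*\ \text{ for }x\in I_j\cap\mathcal X .$$

We call $g$ the *graft* of the $g_j$ into $f$. When $\kappa=1$, the condition says that pieces of members of $\mathcal F$ can be joined where their states agree. For decreasing densities, for example, the state consists of the values of the density and of its distribution function.

**Theorem 1.** *Let $n\ge4$, and let the problem be local with width $s$ and slack $\kappa$. Then*

$$\Omega_n/16\ \le\ R_n\ \le\ C\kappa^2\sqrt s\,\{\log(ns)\}^{3/2}\,\Omega_n. \tag{2.3}$$

*Moreover, for each $t>0$ there is an estimator $\hat f\in\mathcal F$, built without reference to $T$, $p$ or $w$, with the following property. For every $f\in\mathcal F$, with probability at least $1-e^{-t}$,*

$$\|T\hat f-Tf\|\le C\kappa^2\log n\,\sqrt{s\log(ns)+t}\ \,\Omega_n \tag{2.4}$$

*simultaneously for all $p$, all $w$, and all $T$ for which Definition 2 holds with these states and this slack.*

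We need three lemmas. The first is the theorem of Le Cam (1986, Chapter 16) and Birgé (1984), with a factor 2 to avoid randomized tests.

**Lemma 1.** *If $H^2\ge h^2$ for every pair taken from two convex sets of densities, there is a nonrandomized test between the sets, based on $m$ observations, whose error probabilities are all at most $2\exp(-mh^2/2)$.*

The second lemma turns a pair with matching states into a cube.

**Lemma 2.** *In a local problem, suppose that $A,B\in\mathcal F$ have the same states at the cuts of a partition. If $L\ge1$ and $\rho_{I_j}^2(A,B)\le L$ for all $j$, then $\|TA-TB\|\le\kappa\sqrt L\,\Omega_n$.*

**Proof.** Contract $A$ and $B$ towards their midpoint by $L^{-1/2}$, obtaining $g_0$ and $g_1$. Their states at the cuts still agree. Let $f_\theta$ be the graft of $g_{\theta_1},\dots,g_{\theta_M}$ into $g_0$. This is a local cube, and joint convexity gives $\rho_{I_j}(g_0^*,g_1^*)\le\rho_{I_j}(g_0,g_1)\le1$. Its diagonal is $Tf_{\mathbf 1}-Tf_{\mathbf 0}=(TB-TA)/(\kappa\sqrt L)$. ∎

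The third lemma, proved in Section 6, lets us test finitely many hypotheses and still match states exactly.

**Lemma 3.** *Let $D\ge2$, and let $\partial_I$, $I\in\mathcal I$, be at most $2n$ affine maps on $\mathcal F$, each with a bounded range of dimension at most $2s+1$. There are $c\in\mathcal F$ and, for each $I$, a division of $\mathcal F$ into at most*

$$K=\{16Dn(s+1)+2\}^{2s+2}$$

*convex pieces with the following property. Put $g^\circ=(1-1/D)g+c/D$. If $u$ and $g$ lie in the same piece for $I$, then some $c'\in\mathcal F$ satisfies*

$$\partial_I\{(1-1/D)u+c'/D\}=\partial_Ig^\circ .$$

**Proof of Theorem 1.** *The lower bound.* Put the uniform prior on a cube admitted in the definition of $\Omega_n$. By (2.2), adjacent vertices satisfy $nH^2\le1$. The Hellinger affinity of their $n$-fold products is therefore at least $1/2$, and the integral of the minimum of the two product densities is at least $1/8$. For almost every $x\in I_j$, pairing the vertices that differ in $\theta_j$ gives

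$$E|\hat T(x)-Tf_\theta(x)|\ge|Tf_{\mathbf 1}(x)-Tf_{\mathbf 0}(x)|/16 .$$

Minkowski's integral inequality now gives $R_n\ge\Omega_n/16$.

*The estimator.* We may assume that $\mathcal X$ is countable, and we enumerate it. Order the first $N=\lfloor n/2\rfloor$ observations. Between each consecutive pair, cut at the first element of $\mathcal X$ that lies there. This gives $N$ intervals, called *cells*.

Put $J=\lceil\log_2N\rceil$. For $0\le l\le J$, let $\Pi_l$ be the partition into *blocks* of $2^{J-l}$ consecutive cells, the last block being possibly shorter. Thus $\Pi_0=\{\mathbb R\}$, and $\Pi_J$ consists of the cells. There are at most $2n$ distinct blocks. For a block $I$, let $\partial_Ig$ list the states of $g$ at the finite endpoints of $I$. Apply Lemma 3 with $D=2n$, and put

$$\lambda=8\{t+\log(5nK)\},\qquad \Lambda=\lambda+1\le C\{s\log(ns)+t\}.$$

Call two pieces for $I$ *separated* if $\rho_I^2(u,v)\ge\lambda$ for all $u$ in one and $v$ in the other. Test every separated pair by Lemma 1, using the remaining $n-N$ observations. By (2.2), each error probability is at most $2e^{-\lambda/8}$.

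Call $g\in\mathcal F$ *accepted* if, for every block, the piece containing $g$ wins all its tests. Let $\hat f$ be an accepted element, or $f_*$ if there is none. The cuts and the test outcomes take countably many values, so these choices can be fixed in advance and $\hat f$ is measurable.

The true $f$ fails to be accepted with probability at most $4nKe^{-\lambda/8}$. Each cell lies within two consecutive sample spacings, so the probability that some cell has $nP_f(I)>\lambda$ is at most $(N+1)e^{-N\lambda/(2n)}\le ne^{-\lambda/8}$. Hence, with probability at least $1-e^{-t}$, both $f$ and $\hat f$ are accepted and every cell has $nP_f(I)\le\lambda$. We work on this event.

*A close pair on each block.* We claim that for every block $I$ there are $u_I,v_I\in\mathcal F$ with

$$\partial_Iu_I=\partial_I\hat f^\circ,\qquad \partial_Iv_I=\partial_If^\circ,\qquad \rho_I^2(u_I,v_I)\le5\Lambda, \tag{2.5}$$

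and that on a cell we may take $(u_I,v_I)=(\hat f^\circ,f^\circ)$.

The pieces containing $\hat f$ and $f$ are not separated, since both win all their tests. They therefore contain $u$ and $v$ with $\rho_I^2(u,v)<\lambda$. Correct $u$ and $v$ by Lemma 3, obtaining $u'$ and $v'$ with the required boundary states. Joint convexity and $\rho_I^2\le D$ give $\rho_I^2(u',v')\le\Lambda$. This proves (2.5).

For the assertion about cells, note that $S_xg=S_xg'$ implies $P_g(-\infty,x]=P_{g'}(-\infty,x]$, because the graft that joins $g$ to $g'$ at $x$ has total mass one. Thus

$$a:=nP_{\hat f^\circ}(I)=nP_{u'}(I),\qquad b:=nP_{f^\circ}(I)=nP_{v'}(I)\le\Lambda .$$

The Cauchy–Schwarz inequality gives $(a-b)^2\le\Lambda(a+b)$. Since $(a+b)^2\le(a-b)^2+4b(a+b)$, we obtain

$$\rho_I^2(\hat f^\circ,f^\circ)\le a+b\le\Lambda+4b\le5\Lambda .$$

The block $\mathbb R$ has no boundary states, and there we take $u_{\mathbb R}=v_{\mathbb R}$.

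*Decomposition into cubes.* Let $U_l$ be the graft of $(u_I)_{I\in\Pi_l}$ into $\hat f^\circ$, and $V_l$ the graft of $(v_I)_{I\in\Pi_l}$ into $f^\circ$. Then $\rho_I^2(U_l,V_l)\le5\Lambda$ for $I\in\Pi_l$, and

$$TU_0-TV_0=0,\qquad TU_J-TV_J=\kappa^{-1}(1-1/D)(T\hat f-Tf).$$

The states of $U_l$ and $V_l$ need not agree, so we cross two consecutive levels:

$$A_l=\tfrac12(U_l+V_{l-1}),\qquad B_l=\tfrac12(V_l+U_{l-1}).$$

At a cut $x$ of $\Pi_{l-1}$, both $A_l$ and $B_l$ have the state $\tfrac12\{S_x(\hat f^\circ)^*+S_x(f^\circ)^*\}$. Each $I\in\Pi_{l-1}$ consists of at most two blocks of $\Pi_l$, so

$$\rho_I^2(A_l,B_l)\le\tfrac12\rho_I^2(U_l,V_l)+\tfrac12\rho_I^2(V_{l-1},U_{l-1})\le8\Lambda .$$

Lemma 2 therefore applies to every pair $(A_l,B_l)$. Their differences telescope:

$$2\sum_{l=1}^J(TA_l-TB_l)=\kappa^{-1}(1-1/D)(T\hat f-Tf). \tag{2.6}$$

It follows that $\|T\hat f-Tf\|\le4\kappa^2J\sqrt{8\Lambda}\,\Omega_n$, which is (2.4).

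Finally, any pair $f,g\in\mathcal F$, contracted by $(2n)^{-1/2}$, is an admissible cube with $M=1$. Hence $\|Tf-Tg\|\le\sqrt{2n}\,\Omega_n$. Taking $t=\log n$ and using this bound on the exceptional event proves (2.3). ∎

**Remark 2.1.** Taking $t=p\log n$ gives (2.3) for Fan's risk $(E_f\|\hat T-Tf\|^p)^{1/p}$, $p<\infty$, with an extra factor $\sqrt p$ on the right.

**Remark 2.2.** Neither $\sqrt s$ nor a factor $\sqrt{\log n}$ can be removed. Consider direct estimation of densities on $[0,1]$ with values in $[1/2,3/2]$.

* Trigonometric polynomials with $s$ free coefficients have width $s$. A local cube has at most one nonzero bump, so $\Omega_n\le\sqrt{3/n}$ in $L_2$. The risk is of order $\sqrt{s/n}$ when $n\ge s^2$.
* Histograms with $\lfloor\sqrt n\rfloor$ equal bins have width 2. In the supremum norm, $\Omega_n\le\sqrt3\,n^{-1/4}$, whereas Fano's inequality bounds the risk below by a multiple of $n^{-1/4}\sqrt{\log n}$.

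**Remark 2.3.** The estimator adapts to nested local classes $\mathcal F_1\subset\dots\subset\mathcal F_L$ with common maps $p_f$ and $T$. Run the tests for each class. Take the least $i$ for which some $\hat f\in\mathcal F_i$ is accepted in every $\mathcal F_j$ with $j\ge i$. With probability at least $1-Le^{-t}$, the event in the proof occurs for every class containing $f$. Then $\hat f$ is accepted in each such class, and (2.4) holds for each of them.

## 3 Applications to density estimation and regression

### 3.1 Density estimation

Let $p_f=f$, let $\mathcal O$ be an open interval, possibly unbounded, and fix $m\ge0$. Consider densities that vanish outside $\mathcal O$. Assume that on $\mathcal O$ the derivatives of order less than $m$ are locally absolutely continuous and $f^{(m)}$ is right-continuous. Write $F$ for the distribution function, and let

$$Tf(x)=a(x)F(x)+\sum_{j=0}^m a_j(x)f^{(j)}(x) \tag{3.1}$$

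with measurable coefficients. We allow any combination of the following constraints on $\mathcal O$.

1. $(F,f,\dots,f^{(m)})(x)\in\mathcal C(x)$ for every $x$, where the sets $\mathcal C(x)$ are convex.
2. $f^{(m)}$ is monotone in a prescribed direction.
3. $f^{(m)}$ is locally absolutely continuous, and $\int\Phi_i(x,F,f,\dots,f^{(m+1)})\,dx\le1$ for $i=1,\dots,d$. Each $\Phi_i$ is measurable, takes values in $[0,\infty]$, and is convex for fixed $x$.
4. $|f^{(m)}(x)-f^{(m)}(y)|\le B|x-y|^\alpha$, where $0<\alpha\le1$. In this case we assume that some member $f_*$ of the class satisfies the inequality with $B/2$.

Put $d=0$ if constraint 3 is absent.

**Proposition 1.** *Suppose that $f(x),\dots,f^{(m)}(x)$ are bounded over the class for each $x\in\mathcal O$. After adding auxiliary parameters that change neither $R_n$ nor $\Omega_n$, the problem is local with width $m+2+d$ and slack at most 5. Hence (2.3) holds.*

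The Hölder classes of densities on $\mathbb R$ used by Fan satisfy these conditions. The constant in (2.3) does not depend on $B$, $\mathcal C$, $\Phi_i$ or $w$, so all of these may vary with $n$.

For an example, take all decreasing densities on $(0,\infty)$, with no bound on height or support. This class admits no uniformly consistent estimator in $L_1$; compare Birgé (1987). The other scale-invariant losses have $w(x)=x^{p-1}$. Since $f(x)\le1/x$, Proposition 1 applies, and it remains only to compute $\Omega_n$.

**Theorem 2.** *For all decreasing densities on $(0,\infty)$, with $Tf=f$, $1<p<\infty$ and $w(x)=x^{p-1}$, there are positive constants $c_p,C_p$ such that, for $n\ge4$,*

$$c_p\,n^{-a(p)}\le R_n\le C_p\,n^{-a(p)}(\log n)^{3/2},\qquad a(p)=\min\{1-1/p,\ 1/3,\ 1/p\}.$$

The three exponents come from many separate scales, from many small bumps, and from a single jump.

**Remark 3.1.** A class of histograms defined by convex constraints, each involving at most $L$ consecutive bins, is local for $Tf=f$ with width $L+1$ and slack 1. At a point interior to a bin, take as state $F(x)$ and the heights of the last $L$ bins, including the current one. In a graft, every window of $L$ bins agrees with a window of some $g_j$.

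### 3.2 Nonparametric regression

Let $Y_i=f(x_i)+\sigma Z_i$, where the $Z_i$ are independent standard normal variables and $x_1<\dots<x_n$ is an arbitrary design in $\mathcal O$. Define $\Omega_n$ with $f$ in place of $p_f$ and with

$$\rho_I^2(f,g)=\frac1{2\sigma^2}\sum_{x_i\in I}\{f(x_i)-g(x_i)\}^2 .$$

**Theorem 3.** *Let $\mathcal F$ and $T$ be as in Proposition 1, omitting $F$ and the requirement that $f$ be a density. If $|f(x_i)|\le n\sigma$ for all $f\in\mathcal F$ and all $i$, then the conclusions of Theorem 1 hold.*

**Proof.** The new $\rho_I^2$ has the same additivity, convexity and scaling properties, and it is at most $D=2n^3$. Adjacent vertices of an admissible cube have affinity at least $e^{-1/4}>1/2$. Separated pieces are tested by a half-space, with errors at most $e^{-\lambda/4}$.

Choose the cuts between consecutive design points. For a cell $I$, append to $\partial_If$ the value of $f$ at the design point in $I$. Then $\rho_I(\hat f^\circ,f^\circ)=\rho_I(u',v')$ on each cell, which replaces the argument about masses. The rest of the proofs of Theorem 1 and Proposition 1 is unchanged. ∎

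## 4 Global rates for deconvolution

Let $Y=X+\varepsilon$, where $X$ has density $f$ and the independent error $\varepsilon$ has a known law $G$. Then $p_f=f*G$. Explicit rates are known for smoothness classes under conditions on the characteristic function $\phi_\varepsilon$; see Fan (1989), Lepski and Willer (2019) and Belomestny and Goldenshluger (2021).

Convolution carries information across a cut. When $\phi_\varepsilon$ is rational, it carries only finitely many numbers, and these can be added to the state.

**Theorem 4.** *Let $\mathcal F$ and $T$ be as in Proposition 1. Suppose that $\phi_\varepsilon$ is a rational function whose denominator has degree $\nu$. Then the deconvolution problem is local with width $m+2+d+\nu$ and slack at most 5, and the conclusions of Theorem 1 hold.*

This includes double exponential errors, gamma and symmetric gamma errors of integer shape, and finite mixtures and convolutions of these. The error may have an atom at zero, and $\phi_\varepsilon$ may have real zeros of any multiplicity. The constant in (2.3) depends on $G$ only through $\nu$. Thus cubes account, up to logarithms, for every interaction among these zeros, the constraints and the weight.

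## 5 Where hypercubes fail

One might hope to drop locality by allowing overlapping directions, or to extend Theorem 1 to local classes in higher dimensions. Both hopes fail, even if the exact minimax risk of each hypercube is used.

In this section, $R_n(\mathcal G)$ is the minimax $L_2$ risk for direct density estimation over $\mathcal G$. Every hypercube $\{f_0+\sum_j\theta_jh_j\}$ is centrally symmetric, whatever the directions $h_j$.

**Theorem 5.** *There is $c>0$ such that, for every sufficiently large $n$, the following classes of densities with values in $[1/2,3/2]$ exist.*

*(a) A convex class $\mathcal F$ of histograms on $[0,1]$ such that every centrally symmetric $\mathcal G\subset\mathcal F$ satisfies*
$$R_n(\mathcal G)\le Cn^{-1/12}R_n(\mathcal F).$$

*(b) A convex class $\mathcal F$ on the unit square such that every centrally symmetric $\mathcal G\subset\mathcal F$ satisfies*
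$$R_n(\mathcal G)\le e^{-c\sqrt{\log n}}\,R_n(\mathcal F).$$
*Here the square is a rectangular grid of at most $n$ sites, and the densities are constant on each quarter of a site. The class is defined by linear equations and inequalities, each involving one site or two adjacent sites.*

By Remark 3.1, the analogue on the line of the class in (b) has width at most 9, so its loss is $O((\log n)^{3/2})$.

The construction in (b) uses locally consistent distributions, as in Sherali and Adams (1990). It compares two polynomials by changing one coordinate at a time, as in the sum-check protocol of Lund *et al.* (1992).

## 6 Proofs

**Proof of Lemma 3.** Let $r\le2s+1$ be the affine dimension of $\partial_I(\mathcal F)$. Choose $z_{I,0},\dots,z_{I,r}\in\mathcal F$ whose images span a simplex with at least half the supremal volume. Let $b_i(g)$ be the barycentric coordinates of $\partial_Ig$. Each $|b_i(g)|$ is a ratio of simplex volumes, so $|b_i(g)|\le2$.

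Let $c$ be the average over $I$ of the averages of the $z_{I,i}$. Each $z_{I,i}$ has weight at least $\gamma=1/\{4n(s+1)\}$ in $c$. Define the pieces for $I$ by fixing the integers $\lfloor Db_i(g)/\gamma\rfloor$, $0\le i\le r$. The pieces are convex, and there are at most $K$ of them.

If $u$ and $g$ share a piece, put

$$c'=c+(D-1)\sum_i\{b_i(g)-b_i(u)\}z_{I,i}.$$

The changes in the weights sum to zero and are less than $\gamma$ in absolute value, so $c'\in\mathcal F$. Also $\partial_Ic'=\partial_Ic+(D-1)(\partial_Ig-\partial_Iu)$, which is the required identity. ∎

**Proof of Proposition 1.** Replace each integral constraint by an auxiliary function $b_i\ge0$ on $\mathcal O$, with $\int b_i=1$ and $\Phi_i\le b_i$ a.e. The enlarged class is convex and contains the same densities. For $x$ other than an endpoint of $\mathcal O$, take as state

$$\Big(F(x),\ f(x),\dots,f^{(m)}(x),\ \int_{-\infty}^xb_1,\dots,\int_{-\infty}^xb_d\Big).$$

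Given $f,g_1,\dots,g_M$ as in Definition 2, let $\bar g$ equal $g_j$ on $I_j$, auxiliary functions included. Since the states match, $\bar g$ is a density with the required regularity, and its auxiliary functions integrate to one. On $I_j$ its states are those of $g_j$. It therefore satisfies whichever of constraints 1–3 are imposed. If constraint 4 is absent, take $\kappa=1$.

Otherwise, let $x\in I_i$ and $y\in I_j$ be points of $\mathcal O$ with $i<j$. Pass from $x$ to $y_i$ along $g_i$, then to $y_{j-1}$ along $f$, and then to $y$ along $g_j$. This shows that $\bar g^{(m)}$ has Hölder constant at most $3B$. Hence $\frac45f_*+\frac15\bar g$ has constant at most $B$. It satisfies the other constraints by convexity, so it is the required graft with $\kappa=5$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $\Omega_n\asymp n^{-a(p)}$. Take an admissible cube, and put $h=f_{\mathbf 1}-f_{\mathbf 0}$ and $u=f_{\mathbf 1}+f_{\mathbf 0}$. Intersect its intervals with $(0,\infty)$. Each resulting interval $I$ satisfies

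$$\int_Ih=0,\qquad \int_Ih^2/u\le1/n .$$

Put $a_I=\sup_{x\in I}x|h(x)|$. We first show that $\sum_Ia_I\le8$. Given $x\in I$, there is $y\in I$ with $h(x)h(y)\le0$. Monotonicity gives $|h(x)|\le|u(x)-u(y)|$. If $y\ge x/2$, then $x|h(x)|\le2\int_Iz\,|du(z)|$. If $y<x/2$, then $x|h(x)|\le xu(x)\le2\int_Iu$. The claim follows because $\int_0^\infty z\,|du(z)|=\int u=2$.

Using $xu(x)\le2$ in the first line and the Cauchy–Schwarz inequality in the second, we get

$$\int|h|^3x^2\,dx\le\sum_I2a_I\int_I\frac{h^2}u\le\frac{16}n,$$

$$\int|h|^{3/2}x^{1/2}dx\le\sum_I\Big(\int_I\frac{h^2}u\Big)^{1/2}\Big(a_I\int_Iu\Big)^{1/2}\le\frac4{\sqrt n}.$$

Thus the norm of $xh(x)$ in $L_p(dx/x)$ is $O(n^{-1/3})$ at $p=3/2$ and $p=3$. It is at most 2 at $p=1$ and $p=\infty$. Hölder's inequality gives $\Omega_n\le Cn^{-a(p)}$.

Three cubes give the reverse inequality. Write $\mathrm U_a$ for the uniform density on $(0,a)$.

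* The pair $\mathrm U_1,\mathrm U_{1+1/(2n)}$ has $L_1$ distance at most $1/n$, and gives the order $n^{-1/p}$.
* Perturb $3/2-x$ on $(0,1)$ by the bumps $M^{-1}\chi(Mx-j)$, $0\le j<M$, where $M=\lceil n^{1/3}\rceil$. Here $\chi\ne0$ is smooth, is supported in $[0,1]$, has integral zero, and satisfies $|\chi'|\le1$. This gives the order $n^{-1/3}$.
* The densities $\mathrm U_{2a}$ and $\frac13\mathrm U_a+\frac23\mathrm U_{4a}$ agree a.e. outside $(a,4a]$. Choose one of them for each $a=4^j$, $1\le j\le2n$, and average the choices. Adjacent vertices have $L_1$ distance at most $1/n$, and the diagonal has norm of order $n^{1/p-1}$. ∎

**Proof of Theorem 4.** By partial fractions, $G$ is a multiple of the point mass at zero plus a measure with a bounded density $\psi$. On each half-line, $\psi$ is an exponential polynomial. The functions $z\mapsto\psi(t+z)$ on $z\ge0$, for $t>0$, therefore span a space of finite dimension $\nu_+$. The corresponding dimension $\nu_-$ on the negative half-line satisfies $\nu_++\nu_-\le\nu$.

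Choose $t_1,\dots,t_{\nu_+}>0$ that give a basis. Add to the state at $x$ the bounded quantities

$$\int_{-\infty}^x\psi(t_i+x-z)f(z)\,dz,$$

and their $\nu_-$ analogues on $(x,\infty)$.

Suppose that $f$ and $g$ have the same enlarged state at $x$, and put $h=g-f$. Then $(h1_{(-\infty,x]})*G$ vanishes to the right of $x$, and $(h1_{(x,\infty)})*G$ vanishes to the left of $x$. Consequently

$$(h1_{(-\infty,x]})*G=(h*G)1_{(-\infty,x]}\quad\text{a.e.}$$

If the states agree at the finite endpoints of $I$, subtraction gives $(h1_I)*G=(h*G)1_I$. The function $\bar g=f+\sum_j(g_j-f)1_{I_j}$ in the proof of Proposition 1 therefore satisfies $\bar g*G=g_j*G$ a.e. on $I_j$.

It remains to check the added states at $x\in I_j$. Up to $x$, the difference $\bar g-g_j$ equals

$$\sum_{i<j}(g_i-f)1_{I_i}-(g_j-f)1_{(-\infty,y_{j-1}]} .$$

The convolution of each term with $G$ vanishes to the right of $y_{j-1}$. So the added left states of $\bar g$ and $g_j$ agree at $x$, and the right states agree by symmetry. Since all the maps are affine, the graft from Proposition 1 satisfies Definition 2. ∎

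**Proof of Theorem 5.** *Step 1: two convex sets of marginals.* Let $q$ be a prime, $Z$ a finite set, and $\mathcal W$ a family of $q^k$ functions from $Z$ to the field $\mathbb F_q$. We construct a convex set $\mathcal M$ of vectors $\xi\in[0,1]^V$. Each $\xi$ lists consistent distributions $\mu_S$ for the values of a function on certain sets $S\subset Z$, including all sets of one or two points. The set $\mathcal M$ contains the vectors generated by the individual members of $\mathcal W$.

Let $\delta(y,z)$ be the probability that two independent draws from $\mu_{\{y,z\}}$ differ at $y$ and agree at $z$. We shall arrange that

$$\operatorname{ave}_{z\in Z}\delta(y,z)\le1/k\qquad\text{for all }y\in Z\text{ and }\xi\in\mathcal M. \tag{6.1}$$

For (a), take $k=\lfloor(n/16)^{1/3}\rfloor$, $k^2\le q\le2k^2$ and $Z=\mathbb F_q$. Let $\mathcal W$ be the polynomials of degree less than $k$. Let $\mathcal M$ consist of the one- and two-point marginals of all distributions on $\mathcal W$. Distinct members of $\mathcal W$ agree on a fraction at most $k/q\le1/k$ of $Z$, which gives (6.1).

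For (b), take $r=\lfloor c_0\sqrt{\log n}\rfloor$, $k=2^r$, $rk\le q\le2rk$ and $Z=\mathbb F_q^r$. Let $\mathcal W$ be the multilinear polynomials. Distinct members agree on a fraction at most $r/q\le1/k$ of $Z$. A vector $\xi\in\mathcal M$ lists:

* a distribution on $\mathbb F_q^S$ for each set $S$ of at most three points;
* a distribution on the $q^2$ affine functions on each axis-parallel line $S$.

We require only that $\mu_{S'}$ be the marginal of $\mu_S$ whenever $S'\subset S$ and $|S'|\le2$. Thus $\mathcal M=\{\xi\in[0,1]^V:\mathsf B\xi=\mathsf b\}$, where $\mathsf B$ has $E$ rows and entries in $\{0,\pm1\}$. Both $E$ and $V$ are at most $e^{Cr^2}$, so $8EV\le n$ if $c_0$ is small.

The three-point distributions give $\delta(y,z)\le\delta(y,y')+\delta(y',z)$. Distinct affine functions on a line agree at no more than one point. Hence $\delta(y,y')$ has average at most $1/q$ as $y'$ runs over an axis-parallel line through $y$. Replace the coordinates of $y$ by independent uniform ones, one at a time. After $r$ steps we obtain $\operatorname{ave}_z\delta(y,z)\le r/q$, which proves (6.1).

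*Step 2: encoding by densities.* For an array $v=(v_z(a))$ indexed by $z\in Z$ and $a\in\mathbb F_q$, put $|v|^2=\operatorname{ave}_z\sum_av_z(a)^2$. Let $v(\xi)=(\mu_z(a))$ be the array of one-point marginals, and put $\tau^2=k/n$. We construct an injective affine map

$$\xi\mapsto f_\xi=1+\tau Wv(\xi)+e_\xi . \tag{6.2}$$

Here $W$ is a linear isometry from arrays into $L_2$, and $\|e_\xi\|_2\le\tau/k$. The functions $e_\xi$ are supported away from the functions in the range of $W$. A number is recorded with amplitude $\alpha$ by letting the density equal $1\pm\alpha\times(\text{the number})$ on two bins of equal size.

For (a), record $v(\xi)$ with amplitude $\alpha$ on $2q^2$ equal bins of $[0,1/2]$. Formula (6.2) requires $\alpha^2=2qk/n\le1/4$. Record all of $\xi$ on $[1/2,1]$ with a sufficiently small amplitude $\beta>0$.

For (b), use an $E\times V$ grid. The four quarters of site $(i,j)$ record two numbers $\xi_{ij}$ and $\eta_{ij}$, subject to

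$$0\le\xi_{ij}\le1,\qquad \xi_{ij}=\xi_{i-1,j}\ \ (i>1),\qquad \eta_{ij}=\eta_{i,j-1}+\mathsf B_{ij}\xi_{ij},\qquad \eta_{iV}=\mathsf b_i,$$

where $\eta_{i0}=0$. These are linear constraints on single or adjacent sites, and they describe exactly $\mathcal M$. Use amplitude $\alpha$ for those $\xi_{ij}$ that are one-point marginals, and a sufficiently small $\beta>0$ for all other numbers. Now (6.2) requires $\alpha^2=2Vk/(nq^r)\le1/4$.

In both cases put $\mathcal F=\{f_\xi:\xi\in\mathcal M\}$.

*Step 3: the full class is hard.* The members of $\mathcal W$ give $q^k$ densities at mutual $L_2$ distance at least $\tau$. For each of them, the Kullback–Leibler divergence of the sample from a uniform sample is at most $n\|f_\xi-1\|_2^2\le2k$. By Fano's inequality, for large $n$,

$$R_n(\mathcal F)\ge\frac\tau2\Big(1-\frac{2k+\log2}{k\log q}\Big)\ge\frac\tau4 . \tag{6.3}$$

*Step 4: symmetric subclasses are easy.* Let $\mathcal G$ have centre $f_{\xi^0}$, which belongs to $\mathcal F$ by convexity. If $f_\xi\in\mathcal G$, injectivity gives $2\xi^0-\xi\in\mathcal M$. Hence $\xi\le2\xi^0$ coordinatewise.

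Let $\mu^0$ and $\delta$ refer to $\xi^0$. Averaging (6.1) over $y$, we find a point $z$ with $\operatorname{ave}_y\delta(y,z)\le1/k$. By (6.1) itself, $\operatorname{ave}_y\delta(z,y)\le1/k$.

Call a value $b$ *heavy* if $\mu^0_z(b)\ge k^{-1/2}$, and *light* otherwise. There are at most $\sqrt k$ heavy values. For heavy $b$, let $g(y,b)$ be a most likely value at $y$ under $\mu^0$, given the value $b$ at $z$. Write $\mu_{yz}(a,b)$ for the two-point probabilities, and decompose

$$\mu_y(a)=\sum_{b\text{ heavy}}\mu_z(b)1\{a=g(y,b)\}+v'_y(a)+v''_y(a),\qquad v'_y(a)=\sum_{b\text{ light}}\mu_{yz}(a,b).$$

The first term lies in a space of dimension at most $\sqrt k$ that depends only on $\xi^0$.

To bound $v'$, consider two independent draws from $\mu^0_{yz}$ that agree at $y$ and are both light at $z$. Either they share a light value at $z$, or they differ at $z$. Therefore

$$|v'|^2\le4\{k^{-1/2}+\operatorname{ave}_y\delta(z,y)\}\le8k^{-1/2}.$$

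To bound $v''$, let $\pi_y$ be the $\mu_{yz}$-probability that $b$ is heavy and $a\ne g(y,b)$. Let $\pi_y^0$ be the same probability under $\mu^0_{yz}$. Then $\sum_a|v''_y(a)|\le2\pi_y$ and $\pi_y\le\min(1,2\pi^0_y)$. Moreover,

$$\delta(y,z)=\sum_b\mu_z^0(b)^2\Big\{1-\sum_a\mu^0_{yz}(a\mid b)^2\Big\}\ge k^{-1/2}\pi^0_y .$$

It follows that $|v''|^2\le8\operatorname{ave}_y\pi_y^0\le8k^{-1/2}$.

By (6.2), for every $f\in\mathcal G$ the function $f-1$ lies within $7\tau k^{-1/4}$ of one fixed subspace of dimension at most $\sqrt k$. The orthogonal series estimator on this subspace has integrated variance at most $\frac32\sqrt k/n=\frac32\tau^2k^{-1/2}$. Thus $R_n(\mathcal G)\le8\tau k^{-1/4}$, and (6.3) gives

$$R_n(\mathcal G)\le32\,k^{-1/4}R_n(\mathcal F).$$

The two choices of $k$ give (a) and (b). ∎
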